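\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{The Fine-Grained Complexity of Counting Immoralities\\ on Tree-Like Skeletons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov equivalence classes (MECs) on a skeleton $G$ are counted by two generating functions of Radhakrishnan, Solus and Uhler: $M(G;x)$ records their numbers of immoralities, and $S(G;x)$ records their sizes.
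We study the cost of computing these functions on $p$-node skeletons that become forests when $k$ given nodes are deleted, with $k$ fixed.
For $k\geq2$, we compute the degree of $M(G;x)$ in time $O(p^{k/2}\log^3p)$.
Assuming the Strong Exponential Time Hypothesis, we prove that the exponent $k/2$ is optimal for every $k\geq3$, and that the optimal exponent for the whole polynomial is $k$ up to an absolute additive constant.
Class sizes are hard already when $k=0$: deciding whether a tree carries a MEC of a given size is NP-complete.
This problem can be solved in time $2^{O(\sqrt{p/\log p})}$, but not in time $2^{o(\sqrt{p/\log p})}$ unless the Exponential Time Hypothesis fails.
\end{abstract}

\section{INTRODUCTION}

A directed acyclic graph (DAG) describes a statistical model through the conditional independence relations that it implies.
Different DAGs may describe the same model, in which case they lie in the same \emph{Markov equivalence class} (MEC).
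This happens exactly when they have the same underlying undirected graph, or \emph{skeleton}, and the same induced subgraphs $u\to v\leftarrow w$, or \emph{immoralities} (Verma and Pearl, 1992).
The MECs on a skeleton $G$ are thus the hypotheses that remain once the adjacencies of a causal system are known.

Radhakrishnan, Solus and Uhler (2017) proposed to study these hypotheses through the generating functions
$$
M(G;x)=\sum_{j\geq0}m_j(G)x^j,\qquad S(G;x)=\sum_{j\geq1}\frac{s_j(G)}{j^x},
$$
where $m_j(G)$ counts the MECs on $G$ with $j$ immoralities and $s_j(G)$ counts those containing $j$ DAGs.
The degree $m(G)$ of $M(G;x)$ is the \emph{immorality number} of $G$.
Their first main theorem states that finding a DAG with $m(G)$ immoralities is NP-hard, by a reduction from vertex cover (see Remark~\ref{rmk: stars}).
They evaluated $m(G)$ in some special cases and suggested a closer study of sparse skeletons.

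Later work has shown that sparsity does help.
Radhakrishnan, Solus and Uhler (2018) give formulae for the generating functions on several families of trees.
Sharma (2023, 2024) computes the total number $M(G;1)$ of MECs in polynomial time on trees, and in fixed-parameter time in terms of treewidth and maximum degree.
The size of one given MEC is computable in polynomial time on every skeleton (Wien\"obst et al., 2021).
The nearest hardness results concern other objectives.
Borsik and Madarasi (2025) treat the \emph{minimization} of convex functions of the indegrees of a DAG, and Szeider (2011) proves W[1]-hardness in terms of treewidth for an edge-weighted orientation problem.
We know of no earlier lower bound for $m(G)$, $M(G;x)$ or an individual $s_j(G)$ on skeletons of bounded treewidth.

Here we determine how far tractability extends on skeletons that are close to forests.
Let $\F_k$ be the class of graphs $G=(V,E)$ with a set $X$ of at most $k$ nodes, called \emph{hubs}, such that $G-X$ is a forest.
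The set $X$ is supplied with the input, and $p=|V|$.
Algorithms are deterministic and run on a word RAM, and constant factors may depend on $k$.
We use two standard hypotheses (Impagliazzo and Paturi, 2001).
The \emph{Exponential Time Hypothesis} (ETH) says that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ time algorithm.
The \emph{Strong Exponential Time Hypothesis} (SETH) says that for every $\delta>0$ there is a $w$ such that $w$-SAT has no $O(2^{(1-\delta)n})$ time algorithm.

Our first theorem identifies the exact exponent for the immorality number.

\begin{theorem}\label{thm: degree}
Fix an integer $k\geq2$.
\begin{enumerate}[(a)]
\item For $G\in\F_k$, the number $m(G)$ and a DAG attaining it can be computed in time $O(p^{k/2}\log^3p)$.
\item Assume SETH, and let $k\geq3$ and $\varepsilon>0$. Then $m(G)$ cannot be computed in time $O(p^{k/2-\varepsilon})$, even for triangle-free $G\in\F_k$ of treewidth at most $k$.
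\end{enumerate}
\end{theorem}

By comparison, a minimum vertex cover can be found in linear time on every $\F_k$.
Our second theorem shows that passing from the degree to the whole polynomial essentially doubles the exponent.

\begin{theorem}\label{thm: polynomial}
There is an absolute constant $c$ such that the following hold for every fixed $k$.
\begin{enumerate}[(a)]
\item $M(G;x)$ can be computed in time $O(p^{k+c})$ for graphs of treewidth at most $k+1$, and hence on $\F_k$.
\item Assume SETH, and let $k>c$. Then $M(G;x)$ cannot be computed in time $O(p^{k-c})$, even for bipartite $G\in\F_k$.
\end{enumerate}
\end{theorem}

For $S(G;x)$, a single coefficient is hard even when there are no hubs.

\begin{theorem}\label{thm: sizes}
Given a tree $G$ and an integer $j$ in binary, it is NP-complete to decide whether $s_j(G)>0$.
For trees, all of $S(G;x)$ can be computed in time $2^{O(\sqrt{p/\log p})}$.
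Assuming ETH, the decision problem cannot be solved in time $2^{o(\sqrt{p/\log p})}$.
\end{theorem}

The three theorems are proved in Sections~\ref{sec: degree}, \ref{sec: polynomial} and~\ref{sec: sizes}, respectively.
Throughout, $d_v$ is the indegree of $v$ in the orientation under discussion, $\deg v$ is its degree in the skeleton, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\section{IMMORALITY NUMBERS AND NODE LABELINGS}\label{sec: degree}

In this section we express $m(G)$ as a maximum over integer labelings of the nodes.
On a sparse graph, each node turns out to have only $O(\sqrt p)$ relevant labels, which leads to the algorithm.
For the lower bound, we build graphs in which each hub encodes a choice among nearly $\sqrt p$ alternatives.

\subsection{NODE LABELINGS}

Let $\tr(G)$ be the number of triangles of $G$.
For an orientation $\mathcal O$ of $G$, acyclic or not, and a labeling $\lambda\in\ZZ_{\geq0}^V$, put
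$$
W(\mathcal O)=\sum_{v\in V}\binom{d_v}2,\qquad
\Phi(\lambda)=\sum_{uv\in E}\max(\lambda_u,\lambda_v)-\sum_{v\in V}\binom{\lambda_v+1}2.
$$
The next lemma rests on the standard fact that a linear function of the indegrees is optimized by sorting the nodes (see Theorem 3.1, Borsik and Madarasi, 2025).

\begin{lemma}\label{lem: labels}
A DAG $\mathcal G$ on $G$ has $W(\mathcal G)-\tr(G)$ immoralities, and
$$m(G)+\tr(G)=\max_{\mathcal O}W(\mathcal O)=\max_\lambda\Phi(\lambda).$$
The indegree vector of a maximizer of $W$ maximizes $\Phi$.
Ordering the nodes by a maximizer of $\Phi$ gives a DAG with $m(G)$ immoralities.
\end{lemma}

\begin{proof}
Two arrows with a common head form an immorality unless they lie in a triangle, and each triangle of a DAG contains exactly one such pair.
This proves the first claim.
For integers $d\geq0$ we have
\begin{equation}\label{eq: tangent}
\binom d2=\max_{\lambda\in\ZZ_{\geq0}}\left(\lambda d-\binom{\lambda+1}2\right),
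\end{equation}
with the maximum attained at $\lambda=d$, because the difference is $(d-\lambda)(d-\lambda-1)/2$.
Every orientation satisfies $\sum_v\lambda_vd_v\leq\sum_{uv\in E}\max(\lambda_u,\lambda_v)$.
Equality holds for the DAG $\mathcal G_\lambda$ obtained by listing the nodes in nondecreasing order of $\lambda$ and directing all edges forward.
Hence $W(\mathcal O)\leq\Phi((d_v)_v)$ and $\Phi(\lambda)\leq W(\mathcal G_\lambda)$, and the remaining claims follow.
\end{proof}

Let $n_w$ be the number of neighbors of $w$ of degree at least $\frac14\deg w$, and define
$$
r_w=\min(\deg w,2n_w),\qquad I_w=\{\deg w-r_w,\ldots,\deg w\}.
$$

\begin{lemma}\label{lem: ranges}
The maximum of $\Phi$ is attained in $\prod_wI_w$, and $r_w\leq4\sqrt{|E|}$ for all $w$.
If $G\in\F_k$ and $t\geq1$, then
\begin{equation}\label{eq: tail}
\sum_{w:\ \deg w\geq t}r_w\leq\frac{32(k+1)|E|}t=O(p/t).
\end{equation}
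\end{lemma}

\begin{proof}
Take an orientation maximizing $W$.
We claim that $d_w\in I_w$.
Suppose that $j$ arrows lead from $w$ to nodes of degree less than $\frac14\deg w$.
If $j=0$, then $\deg w-d_w\leq n_w$, and the claim holds.
Otherwise, reversing these arrows gains $jd_w+\binom j2$ at $w$ and loses less than $j(\frac14\deg w-1)$ elsewhere.
By maximality, $2d_w+j<\frac12\deg w$.
Thus $n_w\geq\deg w-d_w-j>\frac12\deg w$, so $r_w=\deg w$ and the claim holds again.
Lemma~\ref{lem: labels} now gives the first statement.

At most $8|E|/t$ nodes have degree at least $t/4$.
For non-isolated $w$, taking $t=\deg w$ gives $r_w^2\leq2n_w\deg w\leq16|E|$.
In a graph from $\F_k$, any $s$ nodes span at most $(k+1)s$ edges.
The sum of $n_w$ over nodes of degree at least $t$ counts only edges between nodes of degree at least $t/4$, each at most twice.
This gives \eqref{eq: tail}.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: degree}(a)}

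We may assume that $|X|=k$.
By Lemma~\ref{lem: ranges}, there are $O(p^{k/2})$ labelings of $X$ to examine.
We show how to optimize over the forest $F=G-X$ in polylogarithmic amortized time for each of them.

For an edge $vw$ with $v\in X$ and $w\notin X$, let the \emph{threshold} $\tau_{vw}$ be the element of $I_w$ nearest to $\lambda_v$.
For all $\lambda_w\in I_w$,
$$
\max(\lambda_v,\lambda_w)=\max(\tau_{vw},\lambda_w)+\max(0,\lambda_v-\deg w).
$$
For each hub $v$, the sum of the last terms can be tabulated as a function of $\lambda_v$ in time $O(p)$.
So, apart from terms that can be evaluated in constant time, the best extension of a labeling of $X$ has value
$$
\Psi(\tau)=\max_{\lambda\in\prod_{w\notin X}I_w}\Bigg(\sum_{ww'\in E(F)}\max(\lambda_w,\lambda_{w'})+\sum_{\substack{vw\in E\\ v\in X,\,w\notin X}}\max(\tau_{vw},\lambda_w)-\sum_{w\notin X}\binom{\lambda_w+1}2\Bigg).
$$
We maintain this value using the heavy paths of Sleator and Tarjan (1983), in the manner familiar from dynamic expression trees (Cohen and Tamassia, 1995).

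\begin{lemma}\label{lem: dynamic}
After $O(p\log p)$ preprocessing, $\Psi(\tau)$ can be updated in time $O(\log^2p)$ whenever one threshold changes by one.
\end{lemma}

\begin{proof}
Root each tree of $F$.
For $e\in\{0,1\}$, let $A_w(e)$ be the maximum of $e\lambda_w$ plus those terms of $\Psi$ that involve only labels in the subtree at $w$.
Then $\Psi$ is the sum of $A_w(0)$ over the roots.
Put $\theta_w=A_w(1)-A_w(0)$.
If $w$ has label $\lambda$, then the subtree at a child $w'$, together with the edge $ww'$, contributes at best
$$
\max(A_{w'}(0)+\lambda,\ A_{w'}(1))=A_{w'}(0)+\max(\lambda,\theta_{w'}).
$$
At each non-leaf node, call one child with a largest subtree \emph{heavy} and the others \emph{light}.
For $e\in\{0,1,2\}$, let $B_w(e)$ be the largest entry of the array
$$
e\lambda-\binom{\lambda+1}2+\sum_{v\in X:\,vw\in E}\max(\lambda,\tau_{vw})+\sum_{w'\text{ light child}}\big(A_{w'}(0)+\max(\lambda,\theta_{w'})\big),\qquad\lambda\in I_w.
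$$
At a leaf, $A_w(e)=B_w(e)$.
If $w$ has heavy child $w'$, then
$$
A_w(e)=\max\big(B_w(e+1)+A_{w'}(0),\ B_w(e)+A_{w'}(1)\big).
$$
This is multiplication by a $2\times2$ matrix over the $(\max,+)$ semiring.

Store each array in a segment tree, which supports adding a constant to an interval and reporting the maximum in time $O(\log p)$.
For each maximal path of heavy edges, store its matrices and their products in a balanced binary tree.
The arrays at $w$ can be filled by prefix sums in time $O(1+\deg w)$, which gives the preprocessing bound.

Raising a threshold by one raises each $A_w(e)$ by $0$ or $1$, so each $\theta_w$ changes by at most one.
The same holds for lowering a threshold.
Hence each affected array changes by $O(1)$ interval additions.
Starting at the altered threshold, we update three arrays and one matrix, read off $A$ at the top of the heavy path, and repeat at the parent of that top node.
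A path to the root has $O(\log p)$ light edges, and each round takes time $O(\log p)$.
\end{proof}

Choose two hubs $u$ and $v$, and fix one of the $O(p^{(k-2)/2})$ labelings of the other hubs.
It suffices to examine all $(\lambda_u,\lambda_v)\in I_u\times I_v$ in time $O(p\log^3p)$.
By symmetry, we treat only the pairs with $\lambda_u\geq\lambda_v$.

Initialize Lemma~\ref{lem: dynamic} with $\lambda_u=\deg u$, and let $\lambda_v$ increase through $I_v$.
At each value $\lambda_v=t\leq\deg u$, move $\lambda_u$ in unit steps down to $\max(t,\min I_u)$ and back.
This takes $O(p)$ steps in all.
A step of a hub label between $s$ and $s+1$ changes the threshold at a neighbor $w$ only if $s,s+1\in I_w$, and we list these neighbors in advance for each $s$.
The steps of $\lambda_v$ cause at most $\sum_wr_w=O(p)$ updates.
The round trip of $\lambda_u$ at the value $t$ affects only nodes of degree at least $t+1$, so by \eqref{eq: tail} it causes $O(p/(t+1))$ updates.
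Summing over $t$ gives $O(p\log p)$ updates, as required.

For the best labeling of $X$, we recover the labels on $F$ by backtracking and apply Lemma~\ref{lem: labels}.
Since every triangle contains a hub, $\tr(G)$ can be found in time $O(p)$.
\hfill$\square$

\subsection{PINS AND LINKS}

The hard instances consist of pairwise nonadjacent \emph{terminals} and of gadgets that meet only in terminals.
Given labels on the terminals, the \emph{value} of a gadget is the maximum, over its orientations, of the following sum: $\lambda_v$ for each arrow into a terminal $v$, and $\binom{d_w}2$ for each non-terminal $w$.
If the resulting graph $G$ is triangle-free, then Lemma~\ref{lem: labels} and equation \eqref{eq: tangent}, applied at the terminals only, give
\begin{equation}\label{eq: gadgets}
m(G)=\max_\lambda\Bigg(\sum_{\text{gadgets}}\text{value}-\sum_{\text{terminals }v}\binom{\lambda_v+1}2\Bigg).
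\end{equation}

A \emph{pin} is a new node adjacent to one terminal.
A \emph{short link} is a path with one inner node between two terminals, and a \emph{long link} is such a path with two inner nodes.
For $t\geq1$, we obtain five gadgets of \emph{level} $t$ by attaching leaves to each new node as follows.
Here $\lambda$ and $\mu$ are the labels of the terminals.
\begin{center}
\begin{tabular}{lll}
Gadget & Leaves per new node & Bonus\\ \hline
neutral pin & $t$ & $0$\\
positive pin & $t-1$ & $[\lambda\geq t]$\\
negative pin & $t+1$ & $-[\lambda>t]$\\
short (positive) link & $t-1$ & $[\lambda\geq t][\mu\geq t]$\\
long (negative) link & $t$ & $-[\lambda>t][\mu>t]$
\end{tabular}
\end{center}

\begin{lemma}\label{lem: bonus}
Up to an additive constant independent of the labels, a pin of level $t$ has value $\max(\lambda,t)$ plus its bonus, and a link of level $t$ has value $\max(\lambda,t)+\max(\mu,t)$ plus its bonus.
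\end{lemma}

\begin{proof}
We may direct every leaf toward its neighbor.
A pin with $s$ leaves then has value $\binom s2+\max(\lambda,s)$, which gives the first three rows.
For links, we distinguish whether two, one or none of the end edges point to a terminal.
The short link has value $\binom{t-1}2$ plus
$$
\max\{\lambda+\mu,\ \max(\lambda,\mu)+t-1,\ 2t-1\}=\max(\lambda,t)+\max(\mu,t)-1+[\lambda\geq t][\mu\geq t].
$$
The long link has value $2\binom t2+t$ plus
$$
\max\{\lambda+\mu,\ \max(\lambda,\mu)+t+1,\ 2t+1\}=\max(\lambda,t)+\max(\mu,t)+1-[\lambda>t][\mu>t].
$$
Both identities follow by considering whether two, one or none of the indicators equal $1$.
\end{proof}

For a function $f$ on $\{0,\ldots,N\}$, write $\Delta f(s)=f(s)-f(s-1)$.

\begin{lemma}\label{lem: realize}
Let $H$ be a graph whose nodes and edges carry functions $\phi_v,\psi_{uv}:\{0,\ldots,N\}\to\ZZ$ that vanish at $0$.
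Let $D\geq9$ be odd, with $|\Delta\phi_v(s)|+\sum_{uv\in E(H)}|\Delta\psi_{uv}(s)|\leq D$ for every node $v$ and all $1\leq s\leq N$.
Then there are an integer $C$ and a triangle-free graph $G$ on $O(|V(H)|N^2D^2)$ nodes such that
$$
m(G)=C+\max_{a\in\{0,\ldots,N\}^{V(H)}}\Bigg(\sum_v\phi_v(a_v)+\sum_{uv\in E(H)}\psi_{uv}(\min(a_u,a_v))\Bigg).
$$
The graph $G$ arises from $H$ by replacing each edge with zero or more internally disjoint paths and attaching trees.
Both $G$ and $C$ can be computed in time linear in the size of the input and output.
\end{lemma}

\begin{proof}
The terminals are the nodes of $H$.
For each $s=1,\ldots,N$, add the following gadgets of level $sD$.
Join $u$ and $v$ by $|\Delta\psi_{uv}(s)|$ links with the sign of $\Delta\psi_{uv}(s)$.
Attach to $v$ exactly $|\Delta\phi_v(s)|$ pins with the sign of $\Delta\phi_v(s)$.
Then add neutral pins until every terminal meets exactly $D$ gadgets of this level.
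Finally, attach $b=(D+1)/2$ leaves to each terminal $v$; each of them is a gadget of value $\lambda_v$.
The graph has the stated size, and it is triangle-free because every cycle uses at least two links.

By Lemma~\ref{lem: bonus}, the expression maximized in \eqref{eq: gadgets} is an explicit constant, plus the bonuses, plus $\sum_vU(\lambda_v)$, where
$$
U(\lambda)=b\lambda+D\sum_{s=1}^N\max(\lambda,sD)-\binom{\lambda+1}2.
$$
Let $0\leq a\leq N$ and $r\geq1$, with $r\leq D$ if $a<N$.
Then $U(aD+r)-U(aD+r-1)=b-r$, and these increments sum to zero over $r=1,\ldots,D$.
Hence, writing any label as $aD+r$ with $a=\min(N,\lfloor\lambda/D\rfloor)$, we have
$$
U(aD+r)=U(0)+\tfrac12r(D-r).
$$
Over the integers, $\frac12r(D-r)$ has maximum $(D^2-1)/8\geq D$, attained at $r=b$.

Replacing one label $aD+r$ by $aD+b$ therefore never decreases the objective.
Indeed, if $r>0$, then no bonus changes.
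If $r=0$, then $U$ increases by at least $D$, while at most $D$ bonuses change, each by at most one.
We may thus assume that $\lambda_v=a_vD+b$ for all $v$.
Now $[\lambda_v\geq sD]=[\lambda_v>sD]=[a_v\geq s]$, and the bonuses telescope to the required sum.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: degree}(b)}

We reduce from the following problem.

\begin{problem}
{\bf MAXIMUM COVERAGE}

\noindent\underline{INPUT}: Sets $A_{i,a}\subseteq\{1,\ldots,L\}$ for $1\leq i\leq k$ and $1\leq a\leq N$.

\noindent\underline{OUTPUT}: The maximum of $|A_{1,a_1}\cup\cdots\cup A_{k,a_k}|$ over all $a_1,\ldots,a_k$.
\end{problem}

Let $H$ be the complete bipartite graph with nodes $h_1,\ldots,h_k$ on one side and nodes $z=(e,l)$, for $1\leq e\leq L$ and $1\leq l\leq k$, on the other.
All functions vanish at $0$, and $\phi_{h_i}=0$.
For $a\geq1$ put
$$
\psi_{h_iz}(a)=\begin{cases}[e\notin A_{i,a}]&\text{if }i<l,\\ [e\in A_{i,a}]&\text{if }i=l,\\ 1&\text{if }i>l,\end{cases}
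\qquad
\phi_z(a)=\begin{cases}-k&\text{if }a<N,\\ 1-k&\text{if }a=N.\end{cases}
$$
Fix a value $a_i$ at each $h_i$.
The terms involving $z$ sum to $0$ if $a_z=0$, to at most $0$ if $0<a_z<N$, and to $1-k+\sum_i\psi_{h_iz}(a_i)$ if $a_z=N$.
Their maximum is therefore $\prod_i\psi_{h_iz}(a_i)$.
This product vanishes if some $a_i=0$.
Otherwise, it equals $1$ exactly when $l$ is the first index with $e\in A_{l,a_l}$, so its sum over $z$ is $|\bigcup_iA_{i,a_i}|$.

Lemma~\ref{lem: realize} applies with $D=O(kL)$.
It gives a triangle-free graph $G$ on $O(k^3L^3N^2)$ nodes for which $m(G)-C$ is the maximum coverage.
Deleting $h_1,\ldots,h_k$ leaves a forest.
Since $H$ has treewidth at most $k$ and $k\geq2$, so does $G$.

We finish with the usual splitting of a SAT instance (P\u{a}tra\c{s}cu and Williams, 2010).
Take a $w$-CNF formula with $n$ variables and $L=\poly(n)$ clauses, where we may assume that $k$ divides $n$.
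Split the variables into $k$ equal groups, put $N=2^{n/k}$, and let $A_{i,a}$ be the set of clauses satisfied by the $a$th assignment to group $i$.
The formula is satisfiable if and only if the maximum coverage is $L$.
An $O(p^{k/2-\varepsilon})$ time algorithm would decide this in time $N^{\max(2,\,k-2\varepsilon)}\poly(n)$.
For $k\geq3$, this is $O(2^{(1-\delta)n})$ with $\delta>0$ independent of $w$, contradicting SETH.
\hfill$\square$

\begin{corollary}\label{cor: W}
Given $G$ and $j$, deciding whether $m(G)\geq j$ is NP-complete, and it is W[2]-hard when parameterized by the number of hubs.
Both statements hold for triangle-free graphs.
\end{corollary}

\begin{proof}
A DAG is a certificate.
The reduction above is polynomial in $k$, $L$ and $N$.
Taking $A_{i,a}$ to be the closed neighborhood of node $a$ in a given graph encodes DOMINATING SET, which is NP-complete and W[2]-hard (Downey and Fellows, 1995).
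\end{proof}

\begin{remark}\label{rmk: stars}
The NP-hardness argument of Radhakrishnan, Solus and Uhler (2017) uses the assertion that an optimal DAG on a triangle-free graph induces a decomposition into the fewest possible stars.
This can fail.
If each edge of $K_{1,4}$ is subdivided once, the unique minimum star decomposition gives $4$ immoralities, whereas making the center a sink gives $6$.
Corollary~\ref{cor: W} establishes their NP-hardness theorem without that assertion.
\end{remark}

\section{COUNTING CLASSES BY IMMORALITIES}\label{sec: polynomial}

Lemma~\ref{lem: ranges} restricts only the optimal DAGs.
The polynomial $M(G;x)$ depends on all possible indegrees of a hub, and we exploit this to make $M(G;x)$ evaluate arithmetic formulae.
We first replace the sum over MECs by a signed sum with local weights.

\subsection{SOURCE TREES AND MARKED ORIENTATIONS}

The \emph{source tree} of a source $s$ in a DAG consists of $s$ and all nodes reached from $s$ by directed paths whose nodes after $s$ have indegree one.
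Source trees are disjoint, each induces a tree, and no arrow enters one from outside.
In particular, no edge joins two of them.
When $G$ is a tree, the following is Lemma 3.2 of Radhakrishnan, Solus and Uhler (2018).

\begin{lemma}\label{lem: source}
Let $G$ be triangle-free.
The MEC of a DAG on $G$ is obtained by choosing a root in each source tree and directing that tree away from its root.
The size of the MEC is thus the product of the numbers of nodes in the source trees.
\end{lemma}

\begin{proof}
Changing roots preserves acyclicity, the immoralities, and the node sets of the source trees.
Conversely, Chickering (1995) shows that any two equivalent DAGs are joined by a sequence of reversals of arrows $u\to v$ for which the parents of $v$ are $u$ and the parents of $u$.
In a triangle-free graph, this forces $u$ to be a source and $v$ to have indegree one.
Such a reversal moves a root from $u$ to $v$.
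\end{proof}

In a \emph{marked orientation}, each edge is either directed or marked.
We require that there be no directed cycle, and that all other edges at an endpoint of a marked edge be directed away from that endpoint.
Marked edges do not contribute to indegrees.

\begin{lemma}\label{lem: marked}
If $G$ is triangle-free, then
\begin{equation}\label{eq: marked}
M(G;x)=\sum_{\text{marked orientations}}(-1)^{\#\text{marked edges}}\prod_{v\in V}x^{\binom{d_v}2}.
\end{equation}
\end{lemma}

\begin{proof}
However we direct the marked edges, each of them leads from a source to a node of indegree one.
The resulting DAGs lie in one MEC, which has $\sum_v\binom{d_v}2$ immoralities.
By Lemma~\ref{lem: source}, the marked orientations giving a fixed MEC are obtained by choosing, in each source tree, a root or a marked edge, and directing the rest of the tree away from it.
A tree has one more node than it has edges, so their signs sum to $1$.
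\end{proof}

\begin{example}
The fourteen DAGs on the $4$-cycle contribute $12x+2x^2$ to \eqref{eq: marked}.
There are eight further marked orientations, each contributing $-x$.
Hence $M(C_4;x)=4x+2x^2$.
\end{example}

\subsection{INTERPOLATION WITH SMALL TREES}

We use polynomial interpolation (Valiant, 1979) to replace the node weights in \eqref{eq: marked} by weights of our choice.
As in the work of Dell et al.\ (2014) on the Tutte polynomial, the gadgets must have polylogarithmic size so that the exponent is preserved.

Let $B\in\F_k$ be bipartite, with all non-hubs of degree at most three.
Assign to each non-hub $v$ a \emph{signature} $\sigma=(\sigma_*;\sigma_0,\sigma_1,\sigma_2,\sigma_3)$.
Define $Z(B)$ as in \eqref{eq: marked}, except that the factor at a non-hub $v$ is $\sigma_*$ if $v$ lies on a marked edge and $\sigma_{d_v}$ otherwise.

Suppose that the root of a tree $R$ is joined to $v$ by a new edge.
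Let $\alpha,\beta,\gamma\in\ZZ[x]$ be the total weights contributed to \eqref{eq: marked} by the nodes and edges of $R$ when the new edge is directed toward $v$, directed away from $v$, or marked, respectively.
Attaching several trees to $v$, with triples $(\alpha_i,\beta_i,\gamma_i)$, has the same effect on \eqref{eq: marked} as giving $v$ the signature
\begin{equation}\label{eq: signature}
\sigma_*=\prod_i\beta_i,\qquad
\sigma_d=\sum_eq_ex^{\binom{d+e}2}-[d=0]\sum_i\gamma_i\prod_{j\neq i}\beta_j,
\end{equation}
where $\sum_eq_ey^e=\prod_i(\beta_i+\alpha_iy)$.
Here $e$ counts the new arrows into $v$, and the subtracted term accounts for a new edge being marked.
The same formula, applied to the subtrees below the root of $R$, gives the triple of $R$ as $(\sigma_0,\sigma_1,\sigma_*)$.

\begin{lemma}\label{lem: grid}
For $n\geq2$, there is an explicit family $\mathcal R_n$ of at most $4n^2$ rooted trees, each with $O(\log^2n)$ nodes, such that no nonzero homogeneous polynomial of degree at most $n$ over $\QQ(x)$ vanishes at all of their triples.
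\end{lemma}

\begin{proof}
This is a statement about the rank of a matrix with entries in $\ZZ[x]$, so it suffices to prove it at $x=1$.
By \eqref{eq: signature}, a single node has triple $(1,1,1)$, and the $\ell$-star rooted at its center has triple $(2^\ell-\ell,2^\ell,1)$.
A root joined to the centers of stars with $\ell_1,\ell_2,\ldots$ leaves then satisfies
$$
\xi:=\frac{\beta-\alpha}\gamma=\sum_i2^{-\ell_i},\qquad\eta:=\frac\beta\gamma=\prod_i(2-\ell_i2^{-\ell_i}).
$$
Choose $h$ with $n<2^h\leq2n$, and put $K=\{6,8,\ldots,2h+4\}$.
For $I\subseteq\{1,\ldots,h\}$ and $J\subseteq K$, form such a tree using one $\ell$-star for each $\ell\in I$, one $\ell$-star for each $\ell\in K\setminus J$, and two $(\ell+1)$-stars for each $\ell\in J$.
Then $\xi$ is independent of $J$, and distinct sets $I$ give distinct values of $\xi$.

For fixed $I$, adding $\ell$ to $J$ multiplies $\eta$ by $2\rho_\ell$, where, with $\delta=2^{-\ell-1}$,
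$$
\rho_\ell=\frac{(1-(\ell+1)\delta/2)^2}{1-\ell\delta}=1-\delta\,\frac{1-(\ell+1)^2\delta/4}{1-\ell\delta}.
$$
For $\ell\geq6$ we have $\ell\delta\leq(\ell+1)^2\delta/4<0.1$, and so $0.9\delta\leq-\ln\rho_\ell\leq1.1\delta$.
Thus each of the numbers $-\ln\rho_\ell$, $\ell\in K$, exceeds the sum of all later ones, and their total is less than $\ln2$.
It follows that $\eta$ determines first $|J|$ and then $J$.

We have found more than $n$ values of $\xi$, each occurring with more than $n$ values of $\eta$.
A polynomial in $\xi,\eta$ of degree at most $n$ that vanishes at these points is zero.
The lemma follows by dehomogenizing.
\end{proof}

\begin{lemma}\label{lem: interpolate}
Let $B$ be as above, with $n$ nodes.
Suppose that each non-hub has one of four fixed integer signatures, all with $\sigma_*=0$.
Then $Z(B)$ can be computed in time $n^{O(1)}$ from the polynomials $M(G;x)$ of $n^{O(1)}$ bipartite graphs $G\in\F_k$, each with $O(n\log^2n)$ nodes.
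The exponents do not depend on $k$.
\end{lemma}

\begin{proof}
Regard the four signatures as variables.
Then $Z(B)$ is homogeneous in each of them, with known degrees that are at most $n$.
Let $\mathcal P$ be the space of all polynomials over $\QQ(x)$ that are homogeneous of these degrees.
Its dimension is at most $(n+1)^{16}$.

For each signature, choose four trees from $\mathcal R_n$ and attach copies of them to every node with that signature.
This gives $|\mathcal R_n|^{16}$ graphs of the required kind.
By Lemma~\ref{lem: marked}, their polynomials $M(G;x)$ are the values of $Z(B)$ at the \emph{sample points} given by \eqref{eq: signature}.

Suppose that $P\in\mathcal P$ vanishes at all sample points.
Formula \eqref{eq: signature} is linear in each triple.
Substituting it into $P$ thus gives a polynomial in sixteen triples that is homogeneous of degree at most $n$ in each.
By Lemma~\ref{lem: grid}, applied to one triple at a time, this polynomial is identically zero.

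Over the algebraic closure of $\QQ(x)$, formula \eqref{eq: signature} with four triples attains every signature with $\sigma_*=0$.
Indeed, since $\binom{d+e}2=\binom d2+\binom e2+de$, the matrix $\big(x^{\binom{d+e}2}\big)_{0\leq d\leq3,\,1\leq e\leq4}$ is a rescaled Vandermonde matrix and is invertible.
We may therefore set $q_0=0$ and all $\gamma_i=0$, solve for $q_1,\ldots,q_4$, and split $\sum_eq_ey^e$ into four factors of degree at most one.
Hence $P$ vanishes at the four given signatures.

Consequently, on $\mathcal P$, evaluation at the given signatures is a $\QQ(x)$-linear combination of the evaluations at the sample points.
Its coefficients solve a linear system over $\QQ(x)$ whose dimensions, degrees and bit lengths are $n^{O(1)}$, so they can be found in time $n^{O(1)}$.
\end{proof}

A \emph{formula} is an expression built from $1,y_1,\ldots,y_k$ by binary sums and products.
Let $\Lambda:\ZZ[y_1,\ldots,y_k]\to\ZZ[x]$ be the linear map that sends $\prod_iy_i^{d_i}$ to $\prod_ix^{\binom{d_i}2}$.

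\begin{lemma}\label{lem: formula}
From a formula $f$ of size $s$, one can construct in time $O(s)$ a graph $B$ as in Lemma~\ref{lem: interpolate} with $Z(B)=\Lambda(f)$.
\end{lemma}

\begin{proof}
An \emph{equality node} has weight $1$ if it is a source or a sink, and weight $0$ otherwise.
A \emph{choice node} has weight $[d_v=1]$.
Both have $\sigma_*=0$.
Equality nodes of degrees one, two and three, together with choice nodes, use four signatures.
The hubs $h_1,\ldots,h_k$ will be nonadjacent, so no term with a marked edge survives.

For now, ignore acyclicity and give $h_i$ the weight $y_i^{d_{h_i}}$.
We represent each subformula $g$ by a tree with a dangling output edge, whose total weight is $g$ if that edge points outward and $1$ if it points inward.
\begin{enumerate}[(1)]
\item For the constant $1$, use an equality node incident only to the output edge.
\item For $y_i$, use an equality node incident to the output edge and adjacent to $h_i$.
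\item For $g+g'$, let the two old output edges and the new one meet at a choice node. If the new edge points outward, then exactly one old edge does. Otherwise neither does.
\item For $gg'$, let the two old output edges meet at an equality node of degree three. Join it to an equality node of degree two carrying the new output edge. The three output edges then all point outward or all point inward.
\end{enumerate}
End the output edge of $f$ in a choice node of degree one, which forces it outward.
The total weight is now $f$.
Subdivide every edge by a choice node; this preserves the weight and makes the graph bipartite.

Deleting the hubs leaves a tree.
Every cycle thus passes through a hub, and hence through an equality node from (2).
So every orientation of nonzero weight is acyclic.
Restoring the true hub weights gives $Z(B)=\Lambda(f)$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: polynomial}}

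We begin with (b).
Split the $n$ variables of a $w$-CNF formula into $k$ equal groups, and put $N=2^{n/k}$.
Let $q\equiv3\pmod4$ be a prime with $2N<q<4N$.
The nonzero squares in $\mathbb F_q$ form a cyclic group $\Gamma$ of odd order $r=(q-1)/2\geq N$.
Let $\omega$ generate $\Gamma$.

Since $r$ is odd, the sequence $\omega^{\binom d2}$ has period $r$.
The Vandermonde matrix $Y=(u^d)_{u\in\Gamma,\,0\leq d<r}$ is invertible, so there are $\kappa_u\in\mathbb F_q$ with
$$
\omega^{\binom d2}=\sum_{u\in\Gamma}\kappa_uu^d\qquad\text{for all }d\geq0.
$$
The matrix $Y^T\operatorname{diag}(\kappa)Y=\big(\omega^{\binom{d+e}2}\big)_{0\leq d,e<r}$ is a rescaling of the invertible matrix $(\omega^{de})$.
Hence every $\kappa_u$ is nonzero.
By linearity, every $f$ satisfies
\begin{equation}\label{eq: fourier}
\Lambda(f)(\omega)=\sum_{u\in\Gamma^k}\kappa_{u_1}\cdots\kappa_{u_k}f(u_1,\ldots,u_k)\qquad\text{in }\mathbb F_q.
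\end{equation}

Identify the assignments to each group with a fixed set $\Gamma'\subseteq\Gamma$ of size $N$.
By interpolation, find polynomials $Q$ and $g_{i,e}$ of degree less than $r$ as follows.
Let $Q(u)=\kappa_u^{-1}$ on $\Gamma'$ and $Q(u)=0$ on $\Gamma\setminus\Gamma'$.
For $u\in\Gamma'$, let $g_{i,e}(u)$ be $0$ if the assignment $u$ to group $i$ satisfies clause $e$, and $1$ otherwise.
For
$$
f=\prod_{i=1}^kQ(y_i)\cdot\prod_{\text{clauses }e}\Big(1+(q-1)\prod_{i=1}^kg_{i,e}(y_i)\Big),
$$
the right side of \eqref{eq: fourier} is the number of satisfying assignments modulo $q$.

Represent each coefficient by an integer between $1$ and $q$, which has a formula of size $O(\log q)$.
By Horner's rule, $f$ then has a formula of size $N\poly(n)$.
By Lemmas~\ref{lem: interpolate} and~\ref{lem: formula}, there is an absolute constant $c_0$ such that the whole computation takes time $N^{c_0}\poly(n)$, apart from at most that many evaluations of $M(G;x)$ on bipartite graphs in $\F_k$ with $N\poly(n)$ nodes.

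For large $N$, the prime number theorem for arithmetic progressions provides $k$ choices of $q$.
Their product exceeds $2^n$, so the residues determine the number of satisfying assignments.
If $k>c\geq c_0+1$, an $O(p^{k-c})$ time algorithm would therefore solve $w$-SAT in time $N^{k-1}\poly(n)=2^{(1-1/k)n}\poly(n)$ for every $w$.
This contradicts SETH.

Part (a) is an application of standard methods.
Compute a tree decomposition of width at most $k+1$ (Bodlaender, 1996).
Refine it into a rooted tree of $O(p)$ steps, each of which introduces a node, introduces an edge, forgets a node, or joins two branches.
Each edge is introduced once, and all nodes are eventually forgotten.
An orientation is specified by one bit at each edge step, and we order these bits by the preorder of the tree.

Every MEC contains exactly one orientation that is acyclic and lexicographically first among the acyclic orientations with the same immoralities.
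This property is expressible in monadic second-order logic.
It is therefore recognized on the tree of steps by a deterministic bottom-up automaton that depends only on $k$ (Courcelle, 1990; Arnborg et al., 1991).

For each step and state, store a polynomial enumerating the bit assignments below that step that lead to that state.
A variable $y_v$ records the current indegree of each of the at most $k+2$ nodes in the bag, and $x$ records the sum of $\binom{d_v}2$ over the forgotten nodes.
Introducing an edge multiplies by the variable of its head, forgetting $v$ replaces $y_v^d$ by $x^{\binom d2}$, and joining multiplies two polynomials.
The degrees are less than $p$ in each $y_v$ and less than $p^3$ in $x$, and the coefficients have $O(p)$ bits.
With fast multiplication, each step takes time $O(p^{k+7})$.
By Lemma~\ref{lem: labels}, the sum over accepting states at the root is $x^{\tr(G)}M(G;x)$.
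Thus $c=\max(8,c_0+1)$ satisfies both parts.
\hfill$\square$

\section{CLASS SIZES ON TREES}\label{sec: sizes}

By Lemma~\ref{lem: source}, the size of a MEC on a tree is a product of numbers of nodes.
This lets us encode constraints by primes, as in the classical problem SUBSET PRODUCT (Garey and Johnson, 1979).

\subsection{THE CONSTRUCTION}

Take a 3-CNF formula, and let $L$ be its total number of variables and clauses.
By the prime number theorem, there is an integer $P=O(L\log L)$ with $P>8L$ such that $[P,2P)$ contains at least $L$ primes.
Assign distinct primes from this interval to the variables and clauses, and let $j$ be their product.

We first build a tree of \emph{weighted nodes}, starting from a root of weight $2P$.
For each variable $y$, add adjacent nodes $u_y$ and $u_{\bar y}$, both weighted by the prime of $y$, and join $u_y$ to the root.
For each literal $\ell$ of each clause $e$, add a node $v_{e,\ell}$, weighted by the prime of $e$, and join it to $u_{\bar\ell}$.
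The tree $G$ is obtained by attaching $t-1$ leaves to each node of weight $t$.
There are at most $4L$ weighted nodes, so
$$
p\leq8LP<P^2\qquad\text{and}\qquad p=O(L^2\log L).
$$

\begin{lemma}\label{lem: primes}
The formula is satisfiable if and only if $s_j(G)>0$.
\end{lemma}

\begin{proof}
Call an independent set of weighted nodes \emph{good} if it omits the root and contains exactly one node for each assigned prime.
Such a set chooses one literal of each variable, and one literal of each clause whose negation was not chosen.
So a good set exists if and only if the formula is satisfiable.

Given a good set, make its nodes sources.
Direct the attached leaves of every other weighted node toward that node, and orient the remaining edges arbitrarily.
These other weighted nodes have indegree at least two.
Hence each source tree with more than one node consists of a member of the good set and its attached leaves, and the MEC has size $j$.

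Conversely, take a DAG whose MEC has size $j$, and consider a source tree with more than one node.
It contains an attached leaf if and only if it contains the corresponding weighted node.
Its number of nodes is thus the total weight of its weighted nodes.
This number divides $j$ and is less than $P^2$, so it is one of the assigned primes.
As it is less than $2P$, the source tree contains exactly one weighted node, which is not the root.
No edge joins two source trees, so by unique factorization these weighted nodes form a good set.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: sizes}}

The problem is in NP by Lemma~\ref{lem: source} and is NP-hard by Lemma~\ref{lem: primes}.
Since $\sqrt{p/\log p}=O(L)$, an algorithm running in time $2^{o(\sqrt{p/\log p})}$ would solve 3-SAT in time $2^{o(L)}$.
This contradicts ETH by the sparsification lemma (Impagliazzo et al., 2001).

For the algorithm, consider a product of positive integers whose sum is at most $p$.
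Its prime factors, counted with multiplicity, also sum to at most $p$.
The number of such products is thus at most the number of partitions of $0,\ldots,p$ into primes, which is $2^{O(\sqrt{p/\log p})}$ (Hardy and Ramanujan, 1917).

In any DAG, the union of the source trees is the unique set $U$ with the following local property: a node lies in $U$ if and only if it is a source or its only parent lies in $U$.
The components of $G[U]$ are the source trees.
We count pairs consisting of a DAG and this set by rooting $G$ and joining subtrees one edge at a time, from the bottom up.
For a subtree with top node $v$, the state records
\begin{enumerate}[(1)]
\item whether $v\in U$,
\item the numbers of arrows into $v$ so far from $U$ and from its complement,
\item the number of nodes in the current component of $G[U]$ containing $v$, if any, and
\item the product of the numbers of nodes in the other components.
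\end{enumerate}
The local property is checked at a node once its last edge has been added.
There are $2^{O(\sqrt{p/\log p})}$ states, and each of the $p-1$ joins runs over pairs of states.
By Lemma~\ref{lem: source}, the final table gives, for each $j$, the number of DAGs whose MEC has size $j$.
This number is $j\,s_j(G)$.
\hfill$\square$

\section{DISCUSSION}

On tree-like skeletons, the statistics attached to $M(G;x)$ and $S(G;x)$ have three different levels of difficulty.
Under SETH, and for large $k$, each hub costs a factor $\sqrt p$ for the immorality number and, up to a fixed polynomial overall, a factor $p$ for the polynomial.
Class sizes are NP-hard without any hubs.
In particular, under the stated hypotheses, the fixed-parameter algorithms for vertex covers have no analogue for $m(G)$, and the efficient counting of MECs on trees cannot be refined to count MECs of a prescribed size.

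We have not optimized the constant in Theorem~\ref{thm: polynomial}, and the exact exponent for $M(G;x)$ on $\F_k$ remains open.
The proof of its lower bound relies on cancellation, so it says nothing about deciding whether a single coefficient $m_j(G)$ is nonzero.
It would be interesting to know whether that problem behaves like the degree or like the whole polynomial.

\subsubsection*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S.~Arnborg, J.~Lagergren and D.~Seese. \emph{Easy problems for tree-decomposable graphs}. Journal of Algorithms 12 (1991): 308--340.

H.~L.~Bodlaender. \emph{A linear-time algorithm for finding tree-decompositions of small treewidth}. SIAM Journal on Computing 25 (1996): 1305--1317.

N.~A.~Borsik and P.~Madarasi. \emph{Separable convex optimization over indegree polytopes}. arXiv:2509.06182 (2025).

D.~M.~Chickering. \emph{A transformational characterization of equivalent Bayesian network structures}. Proc.\ of UAI (1995): 87--98.

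R.~F.~Cohen and R.~Tamassia. \emph{Dynamic expression trees}. Algorithmica 13 (1995): 245--265.

B.~Courcelle. \emph{The monadic second-order logic of graphs I: Recognizable sets of finite graphs}. Information and Computation 85 (1990): 12--75.

H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman and M.~Wahl\'en. \emph{Exponential time complexity of the permanent and the Tutte polynomial}. ACM Transactions on Algorithms 10.4 (2014): Article 21.

R.~G.~Downey and M.~R.~Fellows. \emph{Fixed-parameter tractability and completeness I: Basic results}. SIAM Journal on Computing 24 (1995): 873--921.

M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. W.~H.~Freeman, 1979.

G.~H.~Hardy and S.~Ramanujan. \emph{Asymptotic formulae for the distribution of integers of various types}. Proc.\ of the London Mathematical Society (2) 16 (1917): 112--132.

R.~Impagliazzo and R.~Paturi. \emph{On the complexity of $k$-SAT}. Journal of Computer and System Sciences 62 (2001): 367--375.

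R.~Impagliazzo, R.~Paturi and F.~Zane. \emph{Which problems have strongly exponential complexity?} Journal of Computer and System Sciences 63 (2001): 512--530.

M.~P\u{a}tra\c{s}cu and R.~Williams. \emph{On the possibility of faster SAT algorithms}. Proc.\ of SODA (2010): 1065--1075.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes by number of immoralities}. Proc.\ of UAI (2017). arXiv:1611.07493.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes for DAG models on trees}. Discrete Applied Mathematics 244 (2018): 170--185. arXiv:1706.06091.

V.~S.~Sharma. \emph{Faster fixed parameter tractable algorithms for counting Markov equivalence classes with special skeletons}. arXiv:2312.17626 (2023).

V.~S.~Sharma. \emph{A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton}. Proc.\ of AAAI (2024). arXiv:2310.04218.

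D.~D.~Sleator and R.~E.~Tarjan. \emph{A data structure for dynamic trees}. Journal of Computer and System Sciences 26 (1983): 362--391.

S.~Szeider. \emph{Not so easy problems for tree decomposable graphs}. arXiv:1107.1177 (2011).

L.~G.~Valiant. \emph{The complexity of enumeration and reliability problems}. SIAM Journal on Computing 8 (1979): 410--421.

T.~Verma and J.~Pearl. \emph{An algorithm for deciding if a set of observed independencies has a causal explanation}. Proc.\ of UAI (1992).

M.~Wien\"obst, M.~Bannach and M.~Li\'skiewicz. \emph{Polynomial-time algorithms for counting and sampling Markov equivalent DAGs}. Proc.\ of AAAI (2021).

\endgroup
\end{document}
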